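# Bayesian Belief in Concentration for Arbitrary Priors, and a Two-Sided Law for the Mixability Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mixability gap, the extra log-loss incurred by predicting with a draw from the posterior instead of the Bayes mixture. Grünwald and van Ommen proved that a Bayesian expects this gap to be small if the model is countable, the density ratios are bounded and the prior is sufficiently summable. We relax all three conditions and strengthen both of their conclusions. On a finite-dimensional model with light-tailed likelihood ratios, the cumulative gap is $O(\log n+s)$ with probability $1-e^{-s}$, uniformly over *all* priors. On regular models it equals the KL divergence of the posterior from the prior, up to an error of optimal order $\sqrt{\log n}$, again uniformly over priors. For linear regression with conjugate priors we find the exact order of its tail. This settles the extension to regression that Grünwald and van Ommen conjectured: it holds if and only if the prior on the variance has shape parameter at least 1.

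## 1 Introduction

**The Problem** A Bayesian can check her model by monitoring the mixability gaps $\delta_i$ and their sum $\Delta_n$. To interpret what she sees, she must know how large they would be if model and prior were right. Theorem 1 of Grünwald and van Ommen (2014), GvO from now on, gives an answer. Let $\Pi$ be her joint distribution of parameter and data, and let $\bar\delta_n$ be the conditional mean of $\delta_n$ given the parameter and the past. Suppose that the model is countable, that its density ratios are at most $v$, and that the prior satisfies $\sum_\theta\pi(\theta)^\eta<\infty$ for some $\eta<1$. Then, for $a>0$, $0<a'\le1$ and $n\ge2$,

$$\Pi\Big(\bar\delta_n\ge C_0\frac{\log n}{n}\Big)\le \frac{C_1}{n^{a}},\tag{1}$$

$$\Pi\big(\Delta_n\ge C_2n^{a'}\big)\le C_3\frac{(\log n)^2}{n^{a'}}.\tag{2}$$

These conditions exclude every continuous prior, and also the Gaussian regression models that motivated the result. GvO conjectured that the theorem extends to those models. Moreover, (2) has only a polynomial tail, and it does not tell us what size of gap to expect.

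**The Solution: Compare the Truth with a Posterior Draw** Under $\Pi$, the true parameter and a draw from the posterior are exchangeable. This symmetry bounds their distance without any reference to the prior. A bound that holds for all priors can then be restarted at any time, with the current posterior as the new prior. Restarting at dyadic times shows that, on a model of dimension $d\ge1$ whose likelihood ratios satisfy a moment condition,

$$\Delta_n\le C(d\log n+s)\quad\text{for all }n\ge2,\quad\text{with probability at least }1-e^{-s}.$$

Theorem 1 proves this more generally for countable unions of such models. The setting of GvO is the case in which each of these models is a single point.

**The Gap Measures the Information Gained** Our main result, Theorem 2, is two-sided. On a regular model, for every prior, and apart from a fixed initial segment of the data,

$$\Delta_n=D(\pi_n\|\pi)+O_\Pi\big(\sqrt{\log n}\big),$$

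where $\pi_n$ is the posterior. The prior may be discrete, smooth, singular or any mixture of these. The order of the error cannot be improved.

### 1.1 Overview of this Paper

Section 2 fixes the setting. Section 3 gives the general upper bounds, and Section 4 the two-sided law. Section 5 treats linear regression and resolves the conjecture. Section 6 discusses earlier work and open problems. All proofs are in the appendices.

## 2 Preliminaries: Setting, Mixability Gap, Conditions on the Model

### 2.1 Setting, Gap, Information Gain

Let $f_\theta$, $\theta\in\Theta$, be positive, jointly measurable densities relative to a $\sigma$-finite measure $\mu$, with $\Theta$ a standard Borel space. Under $\Pi$ we draw $\theta^*\sim\pi$ and then $Z_1,Z_2,\ldots$ i.i.d. from $f_{\theta^*}$. Conditional models with i.i.d. covariates are included by taking $Z=(X,Y)$ and absorbing the law of $X$ into $\mu$. Expectations and norms $\|\cdot\|_k$ refer to $\Pi$, and $\mathcal F_n=\sigma(Z_1,\ldots,Z_n)$.

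Write $f^n_\theta=\prod_{i\le n}f_\theta(Z_i)$ and $\bar f^n=\int f^n_\theta\,d\pi$. Let $\pi_n$ be the posterior and $\bar f_i=\int f_\theta\,d\pi_{i-1}$ the predictive density. We define

$$\delta_i=\int\log\frac{\bar f_i(Z_i)}{f_\theta(Z_i)}\,\pi_{i-1}(d\theta),\qquad \bar\delta_i=\mathbf E[\delta_i\mid\theta^*,\mathcal F_{i-1}],\qquad\Delta_{m,n}=\sum_{m<i\le n}\delta_i,$$

and $\Delta_n=\Delta_{0,n}$. Each $\delta_i$ is nonnegative. The *regret* of Bayes and the *information gain* are

$$R_n=\log(f^n_{\theta^*}/\bar f^n),\qquad K_n=D(\pi_n\|\pi).$$

Both $\Delta_n$ and $K_n$ can be computed from the data.

We let $\theta'_n$ be a draw from $\pi_n$, conditionally independent of $(\theta^*,Z_{n+1},Z_{n+2},\ldots)$ given $\mathcal F_n$. Interchanging $\theta^*$ and $\theta'_n$ leaves the law of $(\theta^*,\theta'_n,Z_1,\ldots,Z_n)$ unchanged. Since $\log(\bar f_{n+1}/f_{\theta^*})$ has nonpositive mean under $f_{\theta^*}$,

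$$\bar\delta_{n+1}\le\mathbf E[D(\theta^*\|\theta'_n)\mid\theta^*,\mathcal F_n].\tag{3}$$

### 2.2 Dimension and Tails

Let $h^2(\theta,\theta')=\int(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2d\mu$. A set of parameters has *dimension at most $d$* if, for all $\epsilon>0$ and $x\ge2$, each of its subsets with all pairwise $h$-distances in $(\epsilon,x\epsilon]$ has at most $x^d$ elements. A single point has dimension 0. A subset of Euclidean space on which $h$ is equivalent to the Euclidean distance has finite dimension.

We use two conditions on the likelihood ratios.

**(T)** There are $\lambda,b>0$ such that $\int f_\theta^{1+\lambda}f_{\theta'}^{-\lambda}\,d\mu\le1+\lambda b\,h^2(\theta,\theta')$ for all $\theta,\theta'$.

**(M)** For every $k$ there is $b_k$ such that $\|\log(f_\theta/f_{\theta'})\|_{L^k(P_\theta)}\le b_k\,h(\theta,\theta')$ for all $\theta,\theta'$.

By Jensen's inequality, (T) implies $D(\theta\|\theta')\le b\,h^2(\theta,\theta')$.

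**Example 1 [Bounded Ratios]** If all density ratios are at most $v$, then (T) holds with $\lambda=1/(1+\log v)$ and $b=6e(1+\log v)$. To see this, let $G(x)=x^{2+2\lambda}-1-(1+\lambda)(x^2-1)$. Then $G(1)=G'(1)=0$ and $G''\le12e$ on $(0,\sqrt v]$, so $G(x)\le6e(x-1)^2$ there. Put $x=\sqrt{f_\theta/f_{\theta'}}$ and integrate against $f_{\theta'}$.

**Example 2 [Generalized Linear Models]** Let $Y$ follow a nondegenerate natural exponential family with parameter $X\beta$, confined to a compact subset of the interior of the natural parameter space. Let $X$ be bounded, with nonsingular second moment matrix. Then $h\asymp|\beta-\beta'|$ and $|\log(f_\beta/f_{\beta'})|\le C|\beta-\beta'|(1+|Y|)$, which gives finite dimension and (M). For small $\lambda$ and given $X$, the integral in (T) is a smooth function of the two natural parameters, with minimum 1 on the diagonal. Hence (T) holds too, although the ratios may be unbounded.

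### 2.3 A Special Case: The Linear Model

In the linear model, $Y=X\beta+\sigma\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of the row vector $X=(1,X_{(1)},\ldots,X_{(p_{\max})})$ and $p_{\max}<\infty$. The parameters $\beta\in\mathbb R^{p_{\max}+1}$ and $\sigma>0$ are unrestricted, so neither (T) nor (M) holds. We always assume that $|X|$ has finite moments of all orders and that, for some $C,\alpha>0$,

$$P(|Xu|\le\epsilon)\le C\epsilon^\alpha\qquad\text{for all unit vectors }u\text{ and all }\epsilon>0.\tag{4}$$

This covers the Gaussian, uniform and polynomial designs of GvO's correct-model experiments.

A *conjugate prior* draws an order $p\le p_{\max}$ from an arbitrary distribution and, independently, $\sigma^2\sim\text{Inv-gamma}(a_0,b_0)$. It then draws $(\beta_0,\ldots,\beta_p)\sim N(0,\sigma^2\mathbf I)$ and sets the other coefficients to zero. GvO's main experiments use such a prior with $a_0=1$.

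## 3 Belief in Concentration for Arbitrary Priors

Let $\Theta$ be the disjoint union of countably many measurable sets $\Theta_j$ of dimension at most $d_j$. Choose complexities $L_j\ge\max\{1,d_j\}$ with $\sum_je^{-L_j}\le1$, and put $L(\theta)=L_j$ on $\Theta_j$. Write $\bar L_n=\int L\,d\pi_n$ for the posterior mean complexity.

**Theorem 1** *Assume (T), and let $\pi$ be any prior with $\bar L_0<\infty$. Let $s>0$. For each $n\ge1$, with probability at least $1-e^{-s}$,*

$$\bar\delta_{n+1}\le\frac{16b}{n}\big(6L(\theta^*)+6\bar L_n+s\big).\tag{5}$$

*Moreover, there is a universal constant $C$ such that, with probability at least $1-3e^{-s}$,*

$$\Delta_n\le Cb\Big(\sum_{i=1}^n\frac{\bar L_{i-1}}{i}+s\Big)+\frac s\lambda\qquad\text{for all }n\ge1.\tag{6}$$

Nothing is required of the prior inside the sets $\Theta_j$. For a single set of dimension $d\ge1$ we may take $L\equiv d$. The bounds then have order $(d+s)/n$ and $d\log n+s$, for every prior.

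The order $\log n$ is attained by smooth priors, as Theorem 2 shows. The linear dependence on $s$ is also necessary. For the Bernoulli model $\{0.2,0.8\}$ with uniform prior, the sequence $0101\ldots$ has probability $e^{-O(n)}$ and a cumulative gap of order $n$.

For a union, suppose that $\mathbf Ee^{\zeta L(\theta^*)}<\infty$ for some $\zeta>0$. Then $e^{\zeta\bar L_n}$ is bounded by the martingale $\mathbf E[e^{\zeta L(\theta^*)}\mid\mathcal F_n]$, so $\sup_n\bar L_n$ has an exponential tail. Hence (5) and (6) imply (1) and (2). In the countable case both bounds can be made uniform in time.

**Proposition 1** *Assume (T), let $\Theta$ be countable, and let $\sum_\theta\pi(\theta)^\eta<\infty$ for some $0<\eta<1$. Then $n\bar\delta_n\to0$ almost surely, and there are $c,C>0$ such that for all $t>0$,*

$$\Pi\Big(\sup_{n\ge1}n\bar\delta_n\ge t\Big)\le Ce^{-ct},\qquad\Pi\Big(\sup_{n\ge2}\frac{\Delta_n}{\log n}\ge t\Big)\le Ce^{-ct}.$$

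Under GvO's own conditions, the almost sure rate $O((\log n)/n)$ implied by (1) thus becomes $o(1/n)$. The right-hand side of (2) becomes $C\exp(-cn^{a'}/\log n)$.

## 4 The Size of the Gap: A Two-Sided Law

We call a model *regular* in either of two cases:

* (I) it has finite dimension and satisfies (M);
* (II) it is the linear model of Section 2.3.

**Theorem 2** *Let the model be regular and let $k\ge2$. There are $m_0$ and $C$, depending only on $k$ and the model, such that for every prior and all $n\ge m\ge m_0$, we have $\|\delta_n\|_k\le C/n$ and*

$$\big\|\Delta_{m,n}-(K_n-K_m)\big\|_k\le C\sqrt{1+\log(n/m)}.\tag{7}$$

*The same holds with $R$ in place of $K$. In case (I), also $\|\Delta_n-K_n\|_k\le C\sqrt{1+\log n}$ for all $n\ge1$.*

*The order in (7) is optimal. In every linear model there is a prior for which, for each fixed $m\ge m_0$, the left-hand side is at least $c\sqrt{\log n}$ for some $c>0$ and all large $n$.*

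The regret of posterior-randomized prediction is $R_n+\Delta_n$. The theorem therefore says that randomization doubles the regret of Bayes, up to $O_\Pi(\sqrt{\log n})$. This holds on the realized sample and for every prior.

> In case (II) an initial segment has to be left out, because a prior with infinite variance can make $\delta_1$ infinite. The length of this segment does not depend on the prior.

## 5 Instantiation to the Linear Model

We first give bounds that hold for every prior.

**Theorem 3** *In the linear model there are $c,C>0$, depending only on the design, such that for every prior*

$$\Pi(\bar\delta_{n+1}\ge Cs/n)\le e^{-s}\qquad\text{for }1\le s\le cn.\tag{8}$$

*For each $k\ge2$ there are $m_0$ and $C_k$, independent of the prior, such that for $n\ge m\ge m_0$,*

$$\Big\|\Big(\Delta_{m,n}-\frac{p_{\max}+2}{2}\log\frac nm\Big)_+\Big\|_k\le C_k\sqrt{1+\log(n/m)}.\tag{9}$$

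For conjugate priors we can also include the initial segment.

**Theorem 4** *Consider the linear model with a conjugate prior, and let $p^*$ be the order drawn from the prior. Then*

$$\Delta_n=\frac{p^*+2}{2}\log n+O_\Pi\big(\sqrt{\log n}\big).\tag{10}$$

*There are $c,C>0$, depending on the prior and the design, such that*

$$c\,t^{-a_0}\le\Pi(\Delta_n\ge t)\le C\,t^{-a_0}\qquad\text{for all }n\ge2\text{ and }t\ge(p_{\max}+2)\log n.\tag{11}$$

By (10), the coefficient of the logarithm in (9) is optimal.

**Conclusion 1: The first half of the conjecture holds for every prior** Taking $s=a\log n$ in (8) gives (1).

**Conclusion 2: The second half has a threshold** By (11), a conjugate prior satisfies (2) if and only if $a_0\ge1$. GvO's choice $a_0=1$ is exactly the boundary case. There the exponent $a'$ in (2) is optimal, and the factor $(\log n)^2$ can be removed.

**Conclusion 3: The heavy tail comes from the first few outcomes** The lower bound in (11) already holds for $\delta_1$. By (9), discarding a fixed number of initial outcomes gives as many finite moments as one wishes. This agrees with the start-up effect that GvO observed in their experiments.

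## 6 Discussion, Open Problems and Conclusion

On regular models, a Bayesian's belief in concentration does not rest on any property of her prior. She also expects a specific value of the gap, which she can compute. Comparing $\Delta_n$ with $K_n$ is therefore a prior predictive check whose tolerance is the same for all priors.

### 6.1 Related Work I: Bounds on Posterior-Randomized Prediction

The closest result is GvO's Theorem 1. Zhang (2006), Grünwald (2012), Grünwald and Mehta (2020) and de Heide et al. (2020) bound the risk of randomized prediction under a fixed true distribution. Their general bounds depend on the prior mass near the optimal parameter and, for correct models, use a learning rate below 1. We treat learning rate 1 under $\Pi$, where no prior mass condition is needed. The proof of Proposition 1 uses a martingale form of Zhang's information inequality.

Poland (2008) bounds the total expected error of posterior sampling in countable classes through an entropy potential. At a fixed confidence level, bounds of that kind avoid the factor $\log n$ in Proposition 1. They do not apply to continuous priors. Haussler and Opper (1997) relate the Bayes-averaged cumulative risk to Hellinger entropy. Conditions like (T) are studied by Kaji (2026). Balsubramani (2026) gives pathwise regret identities in which the gap appears as the divergence between consecutive posteriors.

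### 6.2 Related Work II: Information Identities and Proof Techniques

For smooth priors on smooth models, the expansion of the regret is classical (Clarke and Barron, 1990). Watanabe (2009) computes the expected difference between Gibbs and Bayes errors for analytic models and priors. For a signal observed in Gaussian noise, the equality *in mean* of information and half the integrated posterior variance is due to Duncan (1970) and Guo, Shamai and Verdú (2005). In that setting Venkat and Weissman (2012) give pointwise versions involving the realized squared error, and Wu and Verdú (2011) study Cantor priors. We know of no earlier bound on $\Delta_n-K_n$ that is uniform over priors.

Several of our tools are borrowed. The exchangeability of $\theta^*$ and $\theta'_n$ is known as the Nishimori identity. Lemma 1 adapts the convex hull and dimension arguments of Le Cam (1973, 1986) and Birgé (2006), with square roots of prior masses as in Walker (2004). The martingale over scales in Theorem 2 resembles the local entropy averages of Hochman and Shmerkin (2012). Negative moments of Gram matrices under (4) are treated by Mourtada (2022). The reference predictor in Appendix C is that of Liang and Barron (2004).

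### 6.3 Future Work and Open Problems

1. Our results describe the gap when model and prior are right. The power of the resulting check under misspecification remains to be determined, and its practical use would need explicit constants in (7).
2. Theorem 2 is finite-dimensional. An extension to $p_{\max}=\infty$ needs care. With Gaussian design and GvO's prior on $p$, which has infinite mean, the last term of (21) below makes $\delta_1$ infinite almost surely.

## A Belief in Concentration (proofs of Theorem 1 and Proposition 1)

We use two standard martingale facts throughout the appendices. By *Ville's inequality*, a nonnegative supermartingale starting at 1 ever exceeds $e^s$ with probability at most $e^{-s}$. By *Burkholder's inequality* (Burkholder, 1973), combined with Minkowski's, martingale differences satisfy $\|\sum_j\xi_j\|_k\le C_k(\sum_j\|\xi_j\|_k^2)^{1/2}$ for $k\ge2$. Constants may change from line to line.

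Theorem 1 rests on the following lemma, whose proof ends this appendix.

**Lemma 1** *With $L$ as in Section 3, for every prior and every $n\ge1$,*

$$\mathbf E\exp\Big(\frac n{16}h^2(\theta^*,\theta'_n)-6L(\theta^*)-6L(\theta'_n)\Big)\le1.$$

**Proof of Theorem 1** Apply Jensen's inequality to Lemma 1, conditionally on $(\theta^*,\mathcal F_n)$, and then Markov's inequality. Together with (3) and $D\le bh^2$, this gives (5).

For (6), let $H_i=\mathbf E[h^2(\theta^*,\theta'_i)\mid\mathcal F_i]$. By convexity of the exponential and of $x^{1+\lambda}$, and then by (T),

$$\mathbf E[e^{\lambda\delta_{i+1}}\mid\mathcal F_i]\le\iint\bar f_{i+1}^{1+\lambda}f_{\theta'}^{-\lambda}\,d\mu\,\pi_i(d\theta')\le\iiint f_\theta^{1+\lambda}f_{\theta'}^{-\lambda}\,d\mu\,\pi_i(d\theta)\pi_i(d\theta')\le e^{\lambda bH_i}.$$

By Ville's inequality, with probability at least $1-e^{-s}$,

$$\Delta_n\le b\sum_{i=0}^{n-1}H_i+s/\lambda\qquad\text{for all }n.\tag{12}$$

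Now let $l\ge1$ and $2^l\le i<2^{l+1}$. Given $\mathcal F_{2^{l-1}}$, the distribution $\pi_i$ is the posterior obtained from the prior $\pi_{2^{l-1}}$ and at least $2^{l-1}$ new observations. Lemma 1 applies to this prior, so Jensen's inequality gives

$$\mathbf E\big[\exp(2^{l-5}H_i-12\bar L_i)\mid\mathcal F_{2^{l-1}}\big]\le1.$$

Put $W_i=(2^{l-5}H_i-12\bar L_i)_+$ and $S_l=2^{-l}\sum_{2^l\le i<2^{l+1}}W_i$. Each $e^{W_i}$ has conditional mean at most 2. By convexity, $\mathbf E[e^{S_l}\mid\mathcal F_{2^{l-1}}]\le2<e$.

Since $S_l$ is $\mathcal F_{2^{l+1}}$-measurable, the running product of $e^{S_l-1}$ over even $l$ is a supermartingale, and so is the product over odd $l$. Hence, with probability at least $1-2e^{-s}$, we have $\sum_{l\le J}S_l\le J+2s$ for all $J$.

Finally, $H_i\le32\cdot2^{-l}(12\bar L_i+W_i)$, $2^{-l}\le2/(i+1)$ and $H_0+H_1\le4$. On the event just described,

$$\sum_{i=0}^{n-1}H_i\le4+768\sum_{i=1}^n\frac{\bar L_{i-1}}i+32(\log_2n+2s).$$

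As $\bar L_i\ge1$, combining this with (12) gives (6). ∎

**Proof of Proposition 1** We discard parameters of prior mass zero and merge those with the same distribution. This leaves the gaps unchanged and does not increase $\sum\pi(\theta)^\eta$. Let $\xi=-\log\pi(\theta^*)$. Then $\mathbf Ee^{(1-\eta)\xi}<\infty$, so both $\xi$ and $\sup_n\mathbf E[\xi\mid\mathcal F_n]$ have exponential tails. The bound on $\Delta_n$ follows from (6), with singletons and $L(\theta)=1-\log\pi(\theta)$.

Let $B(\theta,\theta')=-\log\int\sqrt{f_\theta f_{\theta'}}\,d\mu\ge h^2(\theta,\theta')/2$. Given $\theta^*$,

$$M_n=\sum_\theta\pi(\theta)\sqrt{f^n_\theta/f^n_{\theta^*}}\,e^{nB(\theta^*,\theta)}$$

is a martingale starting at 1. By Bayes' rule and $\pi_n\le1$,

$$M_n=\sum_\theta\pi_n(\theta)\sqrt{\frac{\pi(\theta)\pi(\theta^*)}{\pi_n(\theta)\pi_n(\theta^*)}}\,e^{nB(\theta^*,\theta)}\ge\sum_\theta\pi_n(\theta)\sqrt{\pi(\theta)\pi(\theta^*)}\,e^{nB(\theta^*,\theta)}.$$

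Jensen's inequality, (3) and $D\le2bB$ now give

$$n\bar\delta_{n+1}\le b\big(2\log M_n+\xi+\mathbf E[\xi\mid\mathcal F_n]\big).\tag{13}$$

The tail bound follows from Ville's inequality and $\bar\delta_1\le2b$.

Each term of $M_n$ with $\theta\ne\theta^*$ is a multiple of a product of i.i.d. nonconstant positive variables of mean 1, so it tends to 0. The terms outside a finite set $F$ form a nonnegative martingale whose limit has mean at most $\pi(F^c)$. Hence $M_n\to\pi(\theta^*)=e^{-\xi}$ almost surely. The infinite data sequence determines $\theta^*$, so $\mathbf E[\xi\mid\mathcal F_n]\to\xi$. The right-hand side of (13) therefore tends to 0. ∎

**Proof of Lemma 1** In each $\Theta_j$ choose a maximal set of centres with pairwise distances larger than $\epsilon_j=\sqrt{L_j/n}$. This set is finite, since $h\le\sqrt2$. Partition $\Theta_j$ into measurable cells, each within distance $\epsilon_j$ of its centre, and discard the cells of prior mass zero. For a cell $A$, let $\bar f^n_A$ be the marginal density under $\pi(\cdot\mid A)$.

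Take cells $A,A'$ with centres $a,a'$ and complexities $L,L'$. Every one-step conditional density of $\bar f^n_A$ is a mixture of densities from $A$. By convexity of $h^2$, it lies within $\sqrt{L/n}$ of $f_a$. If $g$ and $g'$ are such conditional densities for $A$ and $A'$, then $h^2(a,a')\le2h^2(g,g')+4(L+L')/n$, and so

$$\int\sqrt{gg'}\,d\mu=1-\tfrac12h^2(g,g')\le\exp\Big(-\tfrac14h^2(a,a')+\frac{L+L'}n\Big).$$

Integrating out the observations from last to first, we obtain

$$\begin{aligned}\Pi(\theta^*\in A,\theta'_n\in A')&=\mathbf E[\pi_n(A)\pi_n(A')]\le\mathbf E\sqrt{\pi_n(A)\pi_n(A')}\\&=\sqrt{\pi(A)\pi(A')}\int\sqrt{\bar f^n_A\bar f^n_{A'}}\,d\mu^n\le\sqrt{\pi(A)\pi(A')}\,e^{-nh^2(a,a')/4+L+L'}.\end{aligned}\tag{14}$$

At most $(2l)^{L_j}$ centres of $\Theta_j$ lie within distance $l\epsilon_j$ of any given $a$. Since $L_j\ge1$, summing over the centres $a'$ of $\Theta_j$ gives

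$$\sum_{a'}e^{-nh^2(a,a')/8}\le\sum_{l\ge1}\big(2l\,e^{-(l-1)^2/8}\big)^{L_j}\le\Big(\sum_{l\ge1}2l\,e^{-(l-1)^2/8}\Big)^{L_j}\le e^{3L_j}.\tag{15}$$

On $A\times A'$ we have $nh^2(\theta,\theta')\le2nh^2(a,a')+4(L+L')$. By (14), the expectation in the lemma is thus at most

$$\sum_{A,A'}\sqrt{\pi(A)\pi(A')}\,e^{-nh^2(a,a')/8-4L-4L'}\le\sum_A\pi(A)\sum_{A'}e^{-nh^2(a,a')/8-4L'}\le\sum_je^{-L_j}\le1.$$

The first inequality uses $\sqrt{xy}\le(x+y)/2$ and symmetry, and the second uses (15). ∎

## B The Two-Sided Law (proof of Theorem 2)

Except in the proof of optimality, no constant in this appendix depends on the prior. We compare $\theta^*$ with a posterior draw both out of sample and in sample:

$$\Lambda_{n+1}=\log\frac{f_{\theta^*}(Z_{n+1})}{f_{\theta'_n}(Z_{n+1})},\qquad\Xi_n=\log\frac{f^n_{\theta^*}}{f^n_{\theta'_n}}.$$

Let $\omega_k(\theta,\theta')$ be the sum of the $L^k(P_\theta)$-norm and the $L^k(P_{\theta'})$-norm of $\log(f_\theta/f_{\theta'})$. We need three lemmas, which we prove after the theorem. The first two hold for every model.

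**Lemma 2** *For $k\ge1$ we have $\|\delta_i\|_k\le\|\Lambda_i\|_{2k}^2$. If $\|\Lambda_i\|_{3k}<\infty$, then also*

$$\big\|\delta_i-\mathbf E[R_i-R_{i-1}\mid\mathcal F_i]\big\|_k\le\tfrac13\|\Lambda_i\|_{3k}^3.$$

**Lemma 3** *For $k\ge2$, every $\theta$, every $N$ and every distribution $\nu$ on $\Theta$,*

$$\Big\|\log\frac{f^N_\theta}{\int f^N_{\theta'}\,\nu(d\theta')}\Big\|_{L^k(P_\theta^N)}\le C_k\Big(1+N\int\omega_k^2(\theta,\theta')\,\nu(d\theta')\Big).$$

**Lemma 4** *In a regular model, for each $k\ge2$ there are $m_k$ and $C_k$ such that $\sqrt n\,\|\Lambda_{n+1}\|_k+\|\Xi_n\|_k\le C_k$ for all priors and all $n\ge m_k$. In case (I) we can take $m_k=1$.*

**Proof of Theorem 2: Upper Bound** Choose $m_0$ so that Lemma 4 applies with exponent $3k$ from time $m_0-1$ on. By Lemma 2, $\|\delta_n\|_k\le C/n$ for $n\ge m_0$.

We have $R_n-K_n=\mathbf E[\Xi_n\mid\theta^*,\mathcal F_n]$. So $K_n$ is almost surely finite and, using exchangeability,

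$$\|R_n-K_n\|_k\le C,\qquad\mathbf E[R_n-K_n\mid\mathcal F_n]=0.\tag{16}$$

In particular, it suffices to prove (7) for $K$.

For $m_0\le n\le n'\le2n$, apply Lemma 3 conditionally on $(\theta^*,\mathcal F_n)$, with $\nu=\pi_n$ and $N=n'-n$. By exchangeability, $\|\omega_k(\theta^*,\theta'_n)\|_{2k}\le2\|\Lambda_{n+1}\|_{2k}$. Hence

$$\|R_{n'}-R_n\|_k\le C\big(1+n\|\Lambda_{n+1}\|_{2k}^2\big)\le C,$$

and by (16) also $\|K_{n'}-K_n\|_k\le C$.

Again by (16), $K_i-K_{i-1}$ and $R_i-R_{i-1}$ have the same conditional mean given $\mathcal F_{i-1}$. Lemmas 2 and 4 thus give, for $i>m_0$,

$$\big\|\mathbf E[\delta_i-(K_i-K_{i-1})\mid\mathcal F_{i-1}]\big\|_k\le Ci^{-3/2}.\tag{17}$$

Consider the Doob decomposition

$$\Delta_{m,n}-(K_n-K_m)=M_n+Q_n\qquad(n\ge m),$$

where $M$ is a martingale, $Q$ is predictable, and $M_m=Q_m=0$. By (17), $\|Q_n\|_k\le C$. Split $(m,n]$ into $J=\lceil\log_2(n/m)\rceil$ blocks with endpoints $\min\{2^jm,n\}$. Over each block, the increments of $\Delta$, $K$ and $Q$ have $L^k$-norm at most $C$, and hence so does the increment of $M$. Burkholder's inequality gives $\|M_n\|_k\le C\sqrt J$, which proves (7).

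In case (I), the argument works with $m=1$. Also $\|\delta_1\|_k$ and $\|K_1\|_k$ are bounded, by (M), Lemmas 2 and 3, and (16). This gives the bound on $\Delta_n-K_n$.

**Proof of Theorem 2: Optimality** Let $A$ be a large integer. Let the prior set $\sigma=1$, all slopes equal to zero, and $\beta_0=\sum_{l\ge1}\xi_lA^{-l}$, with independent uniform signs $\xi_l$. Put $n_j=A^{2j}$, and let $c_j=\sum_{l<j}\xi^*_lA^{-l}$ be formed from the signs of the true intercept $\beta_0^*$.

In the coordinate $x=A^j(\beta_0-c_j)$, the prior equals $2^{-(j-1)}\nu$. Here $\nu$ is a sum of translates of the law of $\sum_{l\ge0}\xi_{l+1}A^{-l}$ by distinct integer multiples of $2A$, one of which is zero. Let $y_t=A^j(\bar Y_{tn_j}-c_j)$, where $\bar Y_n$ is the sample mean. Whenever $tn_j$ is an integer,

$$K_{tn_j}=(j-1)\log2+F_\nu(t,y_t),\qquad F_\nu(t,y)=\int g\log g\,d\nu,$$

where $g$ is the $\nu$-probability density proportional to $e^{-t(x-y)^2/2}$.

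Let $(t,y)\in[1,2]\times[1,3]$. The central translate is supported within $1/(A-1)$ of $\pm1$. For $l\ne0$, the translate by $2Al$ contributes $O(e^{-A^2l^2})$ to the Gaussian integrals defining $F_\nu$ and to their first derivatives. So as $A\to\infty$, uniformly over the possible $\nu$, the function $F_\nu$ converges in $C^1$ to

$$F(t,y)=ty\tanh(ty)-\log\cosh(ty).$$

Since $\partial_yF=t^2y/\cosh^2(ty)>0$, we can fix $A$ so that $\partial_yF_\nu\ge c>0$ and $|\partial_tF_\nu|\le C$ on the rectangle.

Take $t=1+\epsilon$, where $\epsilon$ is a small negative power of $A$, and let $j$ be large. With $x^*=A^j(\beta^*_0-c_j)\in[-2,2]$,

$$y_1=x^*+G_1,\qquad y_t-y_1=\frac{\sqrt\epsilon\,G_2-\epsilon G_1}{1+\epsilon},$$

where $G_1,G_2$ are standard normal and independent of each other and of $\theta^*$. The event $\{y_1\in[1,2],\,G_2\in[1,2]\}$ has probability bounded below, independently of $j$ and $\epsilon$. On this event, for small $\epsilon$, we have $y_t-y_1\in[\sqrt\epsilon/2,1]$, and hence

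$$K_{tn_j}-K_{n_j}\ge c\sqrt\epsilon-C\epsilon.$$

On the other hand, $\|\Delta_{n_j,tn_j}\|_2\le C\epsilon$. By (17), the increment of $Q$ over the same interval tends to zero in $L^2$ as $j\to\infty$.

For a sufficiently small fixed $\epsilon$, it follows that $\|M_{tn_j}-M_{n_j}\|_2\ge c>0$ for all large $j$. These intervals are disjoint, and the number of them below $n$ has order $\log n$. Orthogonality of martingale increments gives $\|M_n\|_k\ge\|M_n\|_2\ge c\sqrt{\log n}$. Since $\|Q_n\|_k$ is bounded, the claim follows. ∎

**Proof of Lemma 2** Let $u(\theta)=\log(f_\theta(Z_i)/\bar f_i(Z_i))$. Then $d\pi_i=e^ud\pi_{i-1}$ and $R_i-R_{i-1}=u(\theta^*)$. We claim that, for $l\ge1$,

$$\|u(\theta^*)_+\|_l\le\|\Lambda_i\|_l,\qquad\|u(\theta'_{i-1})_-\|_l\le\|\Lambda_i\|_l.\tag{18}$$

The first inequality holds because $u(\theta^*)\le\mathbf E[\Lambda_i\mid\theta^*,\mathcal F_i]$, by Jensen. For the second, the map $x\mapsto x(\log_+(x/y))^l$ is convex, so

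$$\int\bar f_i\Big(\log_+\frac{\bar f_i}{f_{\theta'}}\Big)^ld\mu\le\iint f_\theta\Big(\log_+\frac{f_\theta}{f_{\theta'}}\Big)^ld\mu\,\pi_{i-1}(d\theta).$$

Averaging over $\theta'\sim\pi_{i-1}$ and over the past proves (18).

Since $\int(e^u-1)\,d\pi_{i-1}=0$ and $e^u-1-u\le\frac12(u_-^2+e^uu_+^2)$,

$$\delta_i=\int(e^u-1-u)\,d\pi_{i-1}\le\tfrac12\mathbf E\big[u(\theta'_{i-1})_-^2+u(\theta^*)_+^2\mid\mathcal F_i\big].$$

With (18), this proves the first assertion.

For the second, $u(\theta^*)$ is integrable by (18) and $\mathbf Ee^{-u(\theta^*)}=1$. We have

$$\delta_i-\mathbf E[u(\theta^*)\mid\mathcal F_i]=\int\big(2(e^u-1)-(1+e^u)u\big)\,d\pi_{i-1}=\int(1+e^u)\big(2\tanh(u/2)-u\big)\,d\pi_{i-1}.$$

As $|2\tanh(u/2)-u|\le|u|^3/12$, the last integrand is at most $\frac16(u_-^3+e^uu_+^3)$ in absolute value. Apply (18) with $l=3k$. ∎

**Proof of Lemma 3** The reciprocal of the ratio has $P_\theta^N$-mean 1, so the negative part of its logarithm has tail at most $e^{-t}$. By Jensen's inequality, the positive part is at most $\int|\log(f^N_\theta/f^N_{\theta'})|\,\nu(d\theta')$. Next,

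$$D(\theta\|\theta')\le\int(f_\theta-f_{\theta'})\log\frac{f_\theta}{f_{\theta'}}\,d\mu\le\int\max\{f_\theta,f_{\theta'}\}\log^2\frac{f_\theta}{f_{\theta'}}\,d\mu\le\omega_k^2(\theta,\theta').$$

By Burkholder's inequality, $\log(f^N_\theta/f^N_{\theta'})$ therefore has $L^k(P_\theta^N)$-norm at most $N\omega_k^2+C_k\sqrt N\omega_k\le C_k(1+N\omega_k^2)$. Minkowski's inequality completes the proof. ∎

**Proof of Lemma 4, Case (I)** Lemma 1 with constant $L$, together with (M), gives $\|\Lambda_{n+1}\|_k\le b_k\|h(\theta^*,\theta'_n)\|_k\le C_k/\sqrt n$.

Use the cells from the proof of Lemma 1, and let $A(\theta)$ be the cell containing $\theta$. Then

$$\Xi_n=\log\frac{f^n_{\theta^*}}{\bar f^n_{A(\theta^*)}}+\log\frac{\bar f^n_{A(\theta^*)}}{\bar f^n_{A(\theta'_n)}}-\log\frac{f^n_{\theta'_n}}{\bar f^n_{A(\theta'_n)}}.$$

Cells have diameter at most $2\sqrt{L/n}$, so the first logarithm is bounded in $L^k$ by Lemma 3 and (M). The third logarithm has the same law as the first.

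Call the middle term $W$. For fixed cells $A,A'$, Bayes' rule gives

$$\mathbf E\big[e^{W/2};\,\theta^*\in A,\theta'_n\in A'\big]=\sqrt{\frac{\pi(A')}{\pi(A)}}\;\mathbf E\big[\pi_n(A)^{3/2}\pi_n(A')^{1/2}\big]\le\sqrt{\pi(A)\pi(A')},$$

because $\mathbf E\pi_n(A)=\pi(A)$. Combining this with (14) by Cauchy–Schwarz, and then using symmetry and (15) as before,

$$\mathbf Ee^{W/4}\le\sum_{A,A'}\sqrt{\pi(A)\pi(A')}\,e^{-nh^2(a,a')/8+L}\le e^{4L}.$$

By exchangeability, $W$ has a symmetric law. Hence $\|W\|_k\le C_k$. ∎

**Proof of Lemma 4, Case (II)** Let $r=p_{\max}+1$. Let $\mathbf X$ be the $n\times r$ design matrix, and $\gamma_n$ the smallest eigenvalue of $\mathbf X^T\mathbf X$.

*The design.* Let $\mathbf M$ consist of $r$ consecutive rows of $\mathbf X$. Then $|\det\mathbf M|$ is the product of the distances of each row from the span of the earlier ones. Each distance is at least $|X_iu|$, for a unit vector $u$ orthogonal to the earlier rows. Successive conditioning and (4) give $\mathbf E|\det\mathbf M|^{-\alpha/2}<\infty$.

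The smallest eigenvalue of $\mathbf M^T\mathbf M$ is at least $(\det\mathbf M)^2/\|\mathbf M\|^{2r-2}$. By Cauchy–Schwarz, it has a finite negative moment of order $\alpha/8$. With $N=\lfloor n/r\rfloor$, the eigenvalue $\gamma_n$ is at least a sum of $N$ independent copies of it, and hence at least $N$ times their geometric mean. Therefore $\mathbf E(N/\gamma_n)^{\alpha N/8}\le C^N$.

*The pivots.* Write $\theta^*=(\beta,\sigma)$ and $\theta'_n=(\beta',\sigma')$. Let $\hat\beta$ be the least squares estimator and $\hat\sigma^2$ the unbiased variance estimator. Whatever the prior,

$$V=\frac{|\mathbf X(\hat\beta-\beta)|^2}{\sigma^2}\sim\chi^2_r,\qquad T=\frac{\hat\sigma^2}{\sigma^2}\sim\frac{\chi^2_{n-r}}{n-r}.$$

By exchangeability, the variables $V',T'$ formed with $\theta'_n$ have the same laws. The standard moment bounds for $\chi^2$ variables and the bound on $\gamma_n$ show that, for some $c>0$ and all $1\le k\le cn$,

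$$\|V\|_k+\|n(T-1)^2\|_k\le Ck,\qquad\|T\|_k+\|1/T\|_k+\|n/\gamma_n\|_k\le C.\tag{19}$$

*In sample.* Let $\phi(x)=x-1-\log x$, so that $0\le\phi(x)\le(x-1)^2/x$. Up to a function of the data alone, $\log f^n_{\theta^*}$ equals $\frac12(rT-V-n\phi(T))$, and similarly for $\theta'_n$. By (19), $\|\Xi_n\|_k\le C_k$ for large $n$.

*Out of sample.* Let $\tau=\sigma/\sigma'$, so that $\tau^2=T'/T$. Put

$$q=D(\theta^*\|\theta'_n)+D(\theta'_n\|\theta^*)=\tfrac12(\tau-\tau^{-1})^2+\tfrac12(\sigma^{-2}+\sigma'^{-2})\,\mathbf E_X\big(X(\beta-\beta')\big)^2.$$

Since $\gamma_n|\beta-\beta'|^2\le2\sigma^2V+2\sigma'^2V'$,

$$nq\le\frac{n(T-T')^2}{2TT'}+C\,\frac n{\gamma_n}\,(V+V')\Big(1+\frac T{T'}+\frac{T'}T\Big).$$

Hölder's inequality and (19) give, after decreasing $c$,

$$\|nq\|_k\le Ck\qquad(1\le k\le cn).\tag{20}$$

With $U=X_{n+1}(\beta-\beta')/\sigma'$ and $\varepsilon$ the standardized noise of the next outcome,

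$$\Lambda_{n+1}=-\log\tau+\tfrac12U^2+\tau U\varepsilon+\tfrac12(\tau^2-1)\varepsilon^2.$$

Here $|\log\tau|\le\sqrt q$, $\tau\le1+\sqrt{2q}$ and $|\tau^2-1|\le\tau\sqrt{2q}$. By (4), the second moment matrix of $X$ is nonsingular. So, given the two parameters, $U$ has $L^{2k}$-norm at most $C_k\sqrt q$. The conditional $L^k$-norm of $\Lambda_{n+1}$ is thus at most $C_k(\sqrt q+q)$. By (20), $\|\Lambda_{n+1}\|_k\le C_k/\sqrt n$ for large $n$. ∎

## C The Linear Model (proofs of Theorems 3 and 4)

We keep the notation of the preceding proof.

**Proof of Theorem 3** By (3) and (20), $\|n\bar\delta_{n+1}\|_s\le Cs$ for $1\le s\le cn$. Markov's inequality for the $s$-th moment gives (8).

For (9), we compare with the marginal density under the improper prior $d\beta\,d\sigma/\sigma$. For $n>r$ it equals

$$\tilde f^n=\tfrac12\,\Gamma\Big(\frac{n-r}2\Big)\big(\pi(n-r)\hat\sigma^2\big)^{-(n-r)/2}\det(\mathbf X^T\mathbf X)^{-1/2}.$$

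Let $\tilde R_n=\log(f^n_{\theta^*}/\tilde f^n)$. By Stirling's formula,

$$\tilde R_n=\frac{r+1}2\log n-r\log\sigma+\frac12\log\det\frac{\mathbf X^T\mathbf X}n-\frac{n-r}2\phi(T)-\frac V2+O(1).$$

The terms after $-r\log\sigma$ are bounded in $L^k$ for large $n$, by (19) and the moment assumption on $X$. The term $-r\log\sigma$ cancels in differences. Hence $\|\tilde R_n-\tilde R_m-\frac{r+1}2\log(n/m)\|_k\le C_k$. Moreover,

$$R_n-R_m=\tilde R_n-\tilde R_m+\log\frac{\tilde f^n/\tilde f^m}{\bar f^n/\bar f^m}.$$

In the last ratio, the numerator is a conditional density for $Z_{m+1},\ldots,Z_n$, and the denominator is their conditional density under $\Pi$. The ratio therefore has mean 1, and the positive part of its logarithm has tail at most $e^{-t}$. Theorem 2, in the version with $R$, now gives (9). ∎

**Proof of Theorem 4** Here the constants may depend on the prior. Given $p$ and $\mathcal F_{i-1}$, the posterior has $\sigma^2\sim\text{Inv-gamma}(a,b)$ and $\beta\mid\sigma^2\sim N(\bar\beta,\sigma^2\Sigma)$. With $y=(Y_1,\ldots,Y_{i-1})$, the conjugate update formulas give

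$$a=a_0+\frac{i-1}2,\qquad b_0\le b\le b_0+\frac{|y|^2}2,\qquad|\bar\beta|\le\frac{|y|}2,\qquad\Sigma\preceq\mathbf I.$$

Restricting $X_i$ to its first $p+1$ coordinates, the posterior-expected log-loss given $p$ is

$$\frac12\log(2\pi b)-\frac12\psi(a)+\frac a{2b}(Y_i-X_i\bar\beta)^2+\frac12X_i\Sigma X_i^T,\tag{21}$$

where $\psi$ is the digamma function. The gap $\delta_i$ is the posterior average of (21) over $p$, plus $\log\bar f_i(Z_i)$.

*Upper bound in (11).* The density $\bar f_i$ is at most the posterior mean of $(2\pi\sigma^2)^{-1/2}$, which is at most $\sqrt{a/(2\pi b_0)}$. So for fixed $m$,

$$\Delta_m\le C_m\Big(\sum_{i\le m}|X_i|^2\Big)\Big(1+\sum_{i\le m}Y_i^2\Big)\le(1+\sigma^{*2})\,G,$$

where $G$ is the middle expression with $Y_i/\sigma^*$ in place of $Y_i$. The variable $G$ is independent of $\sigma^*$ and has finite moments of all orders. The inverse gamma law satisfies $\Pi(1+\sigma^{*2}\ge x)\le Cx^{-a_0}$ for all $x>0$. Conditioning on $G$, we get $\Pi(\Delta_m\ge t/4)\le Ct^{-a_0}$.

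Take $k=\max\{2,2a_0\}$, and let $m$ be the corresponding $m_0$ of Theorem 3. If $n\le m$, then $\Delta_n\le\Delta_m$ and we are done. If $n>m$ and $t\ge(p_{\max}+2)\log n$, then (9) and Markov's inequality give

$$\Pi(\Delta_{m,n}\ge3t/4)\le C\big(\sqrt{\log n}/t\big)^k\le Ct^{-k/2}\le Ct^{-a_0}.$$

Adding the two probabilities proves the upper bound.

*Lower bound in (11).* Given $p$ and $X_1$, the outcome $Y_1$ has a centred Student distribution with $2a_0$ degrees of freedom. Fix $x_0$ with $P(|X_1|\le x_0)>0$. On this event the scale of the Student distribution is bounded above and below, so

$$\bar f_1(X_1,y)\ge c(1+y^2)^{-a_0-1/2}.$$

On the same event, (21) then gives

$$\delta_1\ge\frac{a_0}{2b_0}Y_1^2-\big(a_0+\tfrac12\big)\log(1+Y_1^2)-C\ge cY_1^2-C.$$

Integrating the lower bound on $\bar f_1$ shows that $\Pi(\Delta_n\ge t)\ge\Pi(\delta_1\ge t)\ge ct^{-a_0}$ for $t\ge1$.

*The expansion (10).* Let $\bar f^n_p$ be the marginal density given the order $p$. The ratio $\bar f^n/\bar f^n_{p^*}$ has mean 1 and is at least the prior mass of $p^*$, so its logarithm is $O_\Pi(1)$. Given $p^*=p$, and using only the first $p+1$ columns of $\mathbf X$,

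$$\bar f^n_p=(2\pi)^{-n/2}\det(\mathbf I+\mathbf X^T\mathbf X)^{-1/2}\,\frac{b_0^{a_0}\,\Gamma(a_0+n/2)}{\Gamma(a_0)\,b_n^{a_0+n/2}}.$$

Here $2b_n=2b_0+\min_\beta\{\sum_{i\le n}(Y_i-X_i\beta)^2+|\beta|^2\}$, which is the residual sum of squares plus $O_\Pi(1)$. By Stirling's formula, $\log\bar f^n_p$ differs by $O_\Pi(1)$ from $\log\tilde f^n$ computed with $r=p+1$. The expansion of $\tilde R_n$ above therefore gives

$$R_n=\frac{p^*+2}2\log n+O_\Pi(1).$$

For fixed $m$, both $\Delta_m$ and $R_m$ are almost surely finite, so (10) follows from Theorem 2. ∎
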